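# ON MAXIMUM LIKELIHOOD BEYOND THE ENTROPY CUTOFF

Claude

*Autonomous unpublished manuscript*

We study substitution estimates based on the standard (nonsieve) maximum likelihood estimate (MLE) over a whole Hölder ball on $[0,1]$ of exponent $\alpha\le1/2$. Such a ball has entropy index at least 2, the range in which Shen (1997) found that the MLE may be inefficient. We assume a regular, strictly concave log-likelihood, an equally spaced design and a true function interior to the ball. The error in a smooth average of the fitted values is then $O_p(n^{-\alpha})$, or $O_p(n^{-1/2}\log n)$ if $\alpha=1/2$. For exponential families, for atomless scores and for $\alpha=1/2$, we show that the normalized error converges to a constant, given by a derivative of an optimal transport norm of the score. In exponential families the estimate is still asymptotically normal about its own mean, with the Fisher variance. Averages of the fitted means, with Hölder weights of order above $1/2$, are efficient at all interior points if and only if the link is canonical. Thus logit is efficient and probit is not. In the partially linear model with random design, normal errors and an interior nuisance function, the standard MLE of the slope is efficient for every such $\alpha$, provided the covariate is bounded and its conditional mean is Hölder of order above $1/2$.

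*Key words and phrases.* Asymptotic bias, efficiency, link function, maximum likelihood estimation, non-Donsker class, optimal transport, semiparametric model.

## 1. Introduction

Let $Y_1,\ldots,Y_n$ be independent, where $Y_i$ has density $p(\theta_0(x_i),y)$ and the unknown function $\theta_0$ lies in a Hölder ball of exponent $\alpha$ on $[0,1]$. Let $\hat\theta_n$ maximize the likelihood over the ball. We are concerned with the substitution estimate $f(\hat\theta_n)$ of a smooth functional $f(\theta_0)$.

Shen (1997) gave a general theory for such estimates and located a cutoff at entropy index 2, which here means $\alpha=1/2$. For smaller parameter spaces, stochastic equicontinuity leads to efficiency. For larger ones his Example 3 gives a partially linear model in which the MLE of the slope has an error of order $n^{-\alpha/2}$. That example begins with the whole ball, but its proof is carried out for a special family of bump functions, which is not closed under the addition of constants. The behavior of the MLE over the ball itself is not determined by it.

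The classical efficiency theorems for the MLE assume entropy or Donsker conditions that exclude $\alpha\le1/2$ [Wong and Severini (1991), Murphy and van der Vaart (2000), Nickl (2007)]. Work without such conditions usually changes the estimate, for instance to a series estimate [Donald and Newey (1994)] or a cross-fitted one [Chernozhukov et al. (2018)], or assumes a stability property [Chen, Syrgkanis and Austern (2022)]. For the unmodified estimate over a non-Donsker class, attention has centered on convergence rates [Birgé and Massart (1993), Han (2021)]. Closest to our setting, Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026) obtained sup-norm rates for Lipschitz least squares. Wang (2026) found the order of its worst-case risk in all dimensions, and of its squared bias at particular functions. These results give orders of magnitude for the function. We know of no limit theorem for functionals of the MLE over a Hölder ball beyond the cutoff.

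We ask (1) whether the cutoff is real for the whole ball, (2) what takes the place of the usual normal limit and (3) which feature of the model decides between efficiency and inefficiency.

Put $a_n=n^{-\alpha}$ for $\alpha<1/2$ and $a_n=(\log n)/(2n^{1/2})$ for $\alpha=1/2$. Assume a regular, strictly concave log-likelihood $l$, an equally spaced design and an interior $\theta_0$, and let $f$ be a smooth average over the design. Our main result is
$$
\frac{f(\hat\theta_n)-f(\theta_0)}{a_n}\ \to_p\ \rho\int_0^1 v(x)\,\frac{d}{d\tau}\kappa(s_x+\tau w_x)\Big|_{\tau=0}\,dx. \tag{1.1}
$$
Here $\rho$ is the radius of the ball and $v$ is the Riesz representer of $f$. The variables $s_x$ and $w_x$ are the score and the centered second derivative of $l$ at $\theta_0(x)$, and $\kappa$ is a norm defined by a transport problem. The formula holds whenever the derivative exists, and we prove that it exists for exponential families, for atomless scores and for $\alpha=1/2$.

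In an exponential family the derivative is a positive multiple of the second derivative of the natural parameter with respect to $\theta$. For a noncanonical link the cutoff is therefore real, and it includes $\alpha=1/2$. The error is a deterministic bias of order $a_n$, and the fluctuations about it have the Fisher variance. For the canonical link, smoothly weighted averages of the fitted means have no cutoff at all. Neither has the slope in Shen's example, once the whole ball is used and the truth is interior to it.

The proofs treat the fitted scores as masses transported along the active Hölder constraints. The cost $|x-x'|^\alpha$ is concave, so these constraints obey the no-crossing rule of McCann (1999). Goldman and Trevisan (2023) used this rule for the random assignment problem, and $\kappa$ is a lattice version of the limiting assignment cost studied by them and by Barthe and Bordenave (2013).

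Section 2 defines the estimates and Section 3 gives examples. Section 4 contains the general theory, and Section 5 its consequences for efficiency. Section 6 discusses the scope of the results, Section 7 returns to the examples and Section 8 gives the proofs.

## 2. Estimation methods

Throughout, $0<\alpha\le1/2$. Unless a random design is specified, $x_i=i/n$.

**2.1. The standard MLE.** Let $l(t,y)=\log p(t,y)$ for $t$ in a compact interval $T$, and let $L_n(\theta)=n^{-1}\sum_i l(\theta(x_i),Y_i)$. Define
$$
J(\theta)=\sup_{x\ne x'}\frac{|\theta(x)-\theta(x')|}{|x-x'|^\alpha},\qquad \Theta(\rho)=\{\theta:[0,1]\to T:\ J(\theta)\le\rho\}.
$$
The standard MLE $\hat\theta_n$ maximizes $L_n$ over $\Theta(\rho)$. Any vector in $T^n$ that satisfies the Hölder inequalities at the design points extends to a member of $\Theta(\rho)$. The maximization is thus over a polytope. Since the data determine $\hat\theta_n$ only at the design points, we consider functionals
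$$
f(\theta)=n^{-1}\sum_{i=1}^n\varphi(x_i,\theta(x_i)). \tag{2.1}
$$

**2.2. The penalized MLE.** The penalized MLE $\tilde\theta_n$ maximizes $L_n(\theta)-\lambda_nJ(\theta)^2$ over all $\theta:[0,1]\to T$. It is a standard MLE for the data-dependent radius $J(\tilde\theta_n)$.

## 3. Examples and their conclusions

In this section $J(\theta_0)<\rho$, and $\theta_0$ takes values in the interior of $T$. The norm $\kappa$ and the constant $c_*>0$ are defined in Section 4.2.

**EXAMPLE 1 (Binary regression).** Let $P(Y_i=1)=\mu(\theta_0(x_i))$, and let $f(\theta)=n^{-1}\sum_i\mu(\theta(x_i))$ be the average success probability.

**PROPOSITION 1.** *If $\mu$ is the logistic distribution function, then $f(\hat\theta_n)$ is efficient. So is every weighted version whose weight is Hölder of order above $1/2$. If $\mu$ is the normal distribution function and $\theta_0>0$, then $\{f(\hat\theta_n)-f(\theta_0)\}/a_n$ converges in probability to a strictly positive constant.*

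The two models have the same parameter space and equally smooth functionals.

**EXAMPLE 2 (Counts).** Let $Y_i$ be Poisson with mean $\theta_0(x_i)^2$, where $T\subset(0,\infty)$. This is the regression counterpart of the square root parametrization in Example 5 of Shen (1997). Let $f(\theta)=n^{-1}\sum_i\theta(x_i)^2$.

**PROPOSITION 2.** *We have $n^{1/2}\{f(\hat\theta_n)-Ef(\hat\theta_n)\}\to_d N(0,\int\theta_0^2)$, while $\{Ef(\hat\theta_n)-f(\theta_0)\}/a_n$ has a strictly negative limit. For $\alpha=1/2$ this limit is $-c_*\rho$, whatever $\theta_0$ is.*

**EXAMPLE 3 (Semiparametric regression).** Let the $\varepsilon_i$ be independent $N(0,\sigma^2)$ variables.

(a) Let $Y_i=\beta_0Z_i+\eta_0(X_i)+\varepsilon_i$, where $X_i$ and $Z_i$ are uniform on $[0,1]$, all the variables are independent and $J(\eta_0)<\rho$. Maximize the likelihood over $\beta\in\mathbb R$ and all real $\eta$ with $J(\eta)\le\rho$. Up to a rescaling of $X$, this is Shen's Example 3 with the whole ball.

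(b) Let $Y_i=\theta_0(x_i)+\varepsilon_i$, and let $\hat\sigma_n^2$ be the MLE of $\sigma^2$.

**PROPOSITION 3.** *In (a), $n^{1/2}(\hat\beta_n-\beta_0)\to_dN(0,12\sigma^2)$, and $\hat\beta_n$ is efficient. In (b), $(\hat\sigma_n^2-\sigma^2)/a_n\to_p-2\rho\,\kappa(\varepsilon_1)<0$.*

## 4. General theory

**4.1. Conditions and the score equation.** Dots denote derivatives in $t$, and $E_t$ is expectation under $p(t,\cdot)$.

**CONDITION A (Likelihood).** For each $y$, the function $l(\cdot,y)$ is strictly concave and three times continuously differentiable on $T$. Its first three derivatives are bounded in absolute value by $B(y)$, where $\sup_tE_t\exp\{c_0B(Y)\}<\infty$ for some $c_0>0$. We have $E_t\dot l(t,Y)=0$, and
$$
I(t)=E_t\dot l(t,Y)^2=-E_t\ddot l(t,Y)
$$
is positive and Lipschitz on $T$. The law of $(\dot l(t,Y),\ddot l(t,Y))$ under $p(t,\cdot)$ is weakly continuous in $t$.

**CONDITION B (Interior point).** $J(\theta_0)<\rho$, and $\theta_0$ takes values in the interior of $T$.

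**CONDITION C (Functional).** In (2.1), $|\dot\varphi(x,t)-\dot\varphi(x',t')|\le C(|x-x'|^\alpha+|t-t'|)$.

Set
$$
h_n=\Big(\frac{\log n}{n}\Big)^{1/(2\alpha+1)},\qquad\delta_n=h_n^\alpha.
$$
Write $e_i=\hat\theta_n(x_i)-\theta_0(x_i)$ for the errors and $r_i=\dot l(\hat\theta_n(x_i),Y_i)$ for the fitted scores.

**THEOREM 1 (Score equation).** *Under Conditions A and B there is a constant $C$ such that, for large $n$, with probability at least $1-n^{-5}$,*
$$
\max_i|e_i|\le C\delta_n,\qquad\max_k\Big|\sum_{i\le k}r_i\Big|\le Cnh_n\delta_n. \tag{4.1}
$$
*If $u$ is Hölder of order $\gamma\in(0,1]$, then*
$$
n^{-1}\sum_iu(x_i)r_i=O_p(h_n^{\alpha+\gamma}). \tag{4.2}
$$
*The right side is $o_p(n^{-1/2})$ whenever $\gamma>1/2$.*

The MLE therefore nearly solves the score equation in smooth directions, however small $\alpha$ is.

**4.2. The transport norm.** For a set $Q$ of consecutive integers, let $\bar g_Q$ be the average of $g$ over $Q$, and put
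$$
\langle\xi,g\rangle_Q=\sum_{i\in Q}\xi_i(g_i-\bar g_Q),\qquad F_Q(\xi)=\max\{\langle\xi,g\rangle_Q:\ |g_i-g_j|\le|i-j|^\alpha\text{ on }Q\}.
$$
By duality, $F_Q(\xi)$ is the least cost of leveling the masses $\xi_i$ when moving a unit from $i$ to $j$ costs $|i-j|^\alpha$. Write $F_N$ when $Q=\{1,\ldots,N\}$. Let $b_N=1$ if $\alpha<1/2$ and $b_N=\log N$ if $\alpha=1/2$. For a centered variable $\xi\in L_2$ with independent copies $\xi_i$, define
$$
\kappa(\xi)=\lim_{N=2^k\to\infty}\frac{EF_N(\xi_1,\ldots,\xi_N)}{Nb_N}.
$$

**PROPOSITION 4.** *(i) The limit exists and is a norm on the centered variables in $L_2$, with $\kappa(\xi)\le C\|\xi\|_2$. If $\alpha<1/2$, then $\kappa(\xi)\ge E|\xi|/2$. If $\alpha=1/2$, then $\kappa(\xi)=c_*\|\xi\|_2$ for an absolute constant $c_*\in(0,\infty)$.*

*(ii) Let $s\neq0$ and $w$ be centered variables in $L_2$. The map $\tau\mapsto\kappa(s+\tau w)$ is differentiable at $0$ if $w$ is a constant multiple of $s$, or if $\alpha=1/2$, or if the law of $s$ has no atoms.*

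**4.3. The leading term.** For $Y\sim p(\theta_0(x),\cdot)$, let
$$
s_x=\dot l(\theta_0(x),Y),\qquad w_x=\ddot l(\theta_0(x),Y)+I(\theta_0(x)),\qquad v(x)=\frac{\dot\varphi(x,\theta_0(x))}{I(\theta_0(x))}.
$$
We write $s_i,w_i,v_i,I_i,B_i$ for the values of these and the earlier quantities at the $i$th observation. Let $\Lambda=\int_0^1\kappa(s_x)\,dx>0$.

**THEOREM 2 (Leading term).** *Under Conditions A–C,*
$$
\{L_n(\hat\theta_n)-L_n(\theta_0)\}/a_n\to_p\rho\Lambda, \tag{4.3}
$$
*and $f(\hat\theta_n)-f(\theta_0)=O_p(a_n)$. If $D(x)=(d/d\tau)\kappa(s_x+\tau w_x)|_{\tau=0}$ exists for almost every $x$, then*
$$
\{f(\hat\theta_n)-f(\theta_0)\}/a_n\to_p\rho\int_0^1v(x)D(x)\,dx. \tag{4.4}
$$

**REMARK 1.** At the cutoff $\alpha=1/2$, Proposition 4 gives
$$
D(x)=c_*\,E_t\{\dot l(t,Y)\ddot l(t,Y)\}/I(t)^{1/2},\qquad t=\theta_0(x),
$$
for every likelihood satisfying Condition A.

**4.4. Normality in exponential families.** We now specialize the model.

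**CONDITION D (Exponential family).** With respect to some dominating measure, $l(t,y)=y\psi(t)-A(\psi(t))$. Here $\psi\in C^3(T)$, $\psi'>0$, and $\psi(T)$ is interior to the natural parameter space.

Let $\mu(t)=E_tY$ and $\chi=\psi''/\psi'$. The link is *canonical* if $\psi$ is affine. Differentiation gives
$$
\dot l(t,y)=\psi'(t)\{y-\mu(t)\},\qquad\ddot l(t,y)=-I(t)+\chi(t)\dot l(t,y). \tag{4.5}
$$
Hence $w_x=\chi(\theta_0(x))s_x$ and $D(x)=\chi(\theta_0(x))\kappa(s_x)$. For a nondegenerate family of this form, Condition A reduces to strict concavity.

**THEOREM 3 (Normality).** *Under Conditions A–D,*
$$
n^{1/2}\{f(\hat\theta_n)-Ef(\hat\theta_n)\}=n^{-1/2}\sum_iv_is_i+o_p(1)\ \to_d\ N\Big(0,\int_0^1v^2I(\theta_0)\Big),
$$
*and*
$$
Ef(\hat\theta_n)-f(\theta_0)=a_n\Big\{\rho\int_0^1v(x)\chi(\theta_0(x))\kappa(s_x)\,dx+o(1)\Big\}.
$$

## 5. Efficiency

We call $f(\hat\theta_n)$ *efficient* at $\theta_0$ if
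$$
n^{1/2}\{f(\hat\theta_n)-f(\theta_0)\}=n^{-1/2}\sum_iv_is_i+o_p(1).
$$
Under local asymptotic normality such an estimate is regular and attains the Fisher bound; see Section 5 of Shen (1997).

**5.1. The role of the link.**

**THEOREM 4 (Efficiency).** *Assume Conditions A, B and D. Let $f(\theta)=n^{-1}\sum_iu(x_i)\mu(\theta(x_i))$, where $u$ is Hölder of order $\gamma\in(1/2,1]$.*

*(i) If the link is canonical, then $f(\hat\theta_n)$ is efficient.*

*(ii) If $u>0$ and $\psi''$ has no zero on the range of $\theta_0$, then $\{f(\hat\theta_n)-f(\theta_0)\}/a_n$ converges in probability to a nonzero constant with the sign of $\psi''$.*

If $\psi$ is not affine, then (ii) applies to some constant $\theta_0$. Since $n^{1/2}a_n\to\infty$, these estimates are efficient for all such $u$ and all interior $\theta_0$ exactly when the link is canonical.

**COROLLARY 1 (Penalization).** *Let $\lambda_n=\lambda a_n$ with $\lambda>0$, and suppose that Condition B holds with $\rho=\Lambda/(2\lambda)$. Under Condition A, $J(\tilde\theta_n)\to_p\rho$. Theorems 2 and 4, with their other assumptions unchanged, then hold for $\tilde\theta_n$.*

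Here $n^{1/2}\lambda_n\to\infty$, whereas Condition C″ of Shen (1997) requires $n^{1/2}\lambda_n\to0$.

**5.2. The partially linear model.** Let $Y_i=\beta_0Z_i+\eta_0(X_i)+\varepsilon_i$, with independent and identically distributed triples $(X_i,Z_i,\varepsilon_i)$. Put $m(x)=E(Z\mid X=x)$ and $U=Z-m(X)$. Let $(\hat\beta_n,\hat\eta_n)$ minimize the residual sum of squares over $\beta\in\mathbb R$ and all real $\eta$ with $J(\eta)\le\rho$.

**THEOREM 5 (Semiparametric efficiency).** *Assume the following.*

*(a) $J(\eta_0)<\rho$, and $X$ has a density on $[0,1]$ bounded away from zero and infinity.*

*(b) $Z$ is bounded, $EU^2>0$ and $m$ is Hölder of order $\gamma\in(1/2,1]$.*

*(c) $\varepsilon$ is independent of $(X,Z)$, is centered and atomless, and $|\varepsilon|$ has a finite exponential moment.*

*Then*
$$
n^{1/2}(\hat\beta_n-\beta_0)=\frac{n^{-1/2}\sum_iU_i\varepsilon_i}{EU^2}+o_p(1).
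$$
*In particular, $\hat\beta_n$ is efficient when $\varepsilon$ is normal.*

## 6. Discussion

The proof of Theorem 2 starts from the expansion
$$
f(\hat\theta_n)-f(\theta_0)=n^{-1}\sum_iv_is_i+n^{-1}\sum_iv_iw_ie_i+O_p(\delta_n^2). \tag{6.1}
$$
Stochastic equicontinuity would make the second sum negligible. Beyond the cutoff, $e_i$ follows the individual score $s_i$ closely enough for this sum to have a drift of order $a_n$. The effect is of the kind found by Neyman and Scott (1948), and by Cattaneo, Jansson and Ma (2019) for first-step regressions with many covariates. Here a transport cost takes the place of the number of fitted parameters. With a canonical link $w_i=0$, and the sum is absent.

Several restrictions should be noted. The no-crossing rule is special to one dimension, and we do not treat boundary points of the ball or density estimation. Normality about the mean is proved only for exponential families. Finally, a zero limit in (4.4) does not by itself imply efficiency, because $\delta_n^2$ is larger than $n^{-1/2}$. This is why Theorem 4 concerns functionals linear in the mean, for which the remainder in (6.1) can be avoided.

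## 7. Applications

**EXAMPLE 1 (continued).** Both log-likelihoods are strictly concave. The logit link is canonical. For the probit link, $\psi(t)=\log\{\Phi(t)/\Phi(-t)\}$, so $\psi'(t)=H(t)+H(-t)$, where $H$ is the normal hazard rate. Since $H$ is strictly convex [Sampford (1953)], $\psi''(t)>0$ for $t>0$. Proposition 1 follows from Theorem 4.

**EXAMPLE 2 (continued).** Here $l(t,y)=2y\log t-t^2$, $I=4$, $v=\theta_0/2$ and $\chi(t)=-1/t$. Theorem 3 gives the variance $\int\theta_0^2$ and the bias constant $-\rho\Lambda/2$. For $\alpha=1/2$ we have $\Lambda=2c_*$.

**EXAMPLE 3 (continued).** In (a), $m$ is constant and $EU^2=1/12$, so Theorem 5 applies. In (b), $\hat\theta_n$ does not depend on $\sigma^2$, and
$$
\hat\sigma_n^2=n^{-1}\sum_i\varepsilon_i^2-2\sigma^2\{L_n(\hat\theta_n)-L_n(\theta_0)\},
$$
where $L_n$ is computed at the true variance. Apply (4.3) with $\Lambda=\kappa(\varepsilon_1)/\sigma^2$.

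## 8. Technical proofs

The letters $c,C$ denote positive constants that may change from line to line.

**8.1. Active constraints.** In Lemmas 1 and 2, $x_1<\cdots<x_n$ are arbitrary points of $[0,1]$, and $d_{ij}=|x_i-x_j|$. Let $\theta\in\mathbb R^n$ satisfy $|\theta_i-\theta_j|\le\rho d_{ij}^\alpha$. An *arc* of $\theta$ is a pair $(i,j)$, $i\ne j$, with $\theta_i-\theta_j=\rho d_{ij}^\alpha$. Its *top* is $i$, its *bottom* is $j$ and its length is $d_{ij}$. Two arcs *cross* if their four endpoints are distinct and alternate along the line.

The *hull* of a nonempty set $S_0$ of consecutive indices is the smallest set of consecutive indices containing $S_0$ and the top of every arc with bottom in $S_0$.

**LEMMA 1.** *Any two arcs $(i,j)$ and $(i',j')$ satisfy*
$$
d_{ij}^\alpha+d_{i'j'}^\alpha\le d_{ij'}^\alpha+d_{i'j}^\alpha. \tag{8.1}
$$
*No index is both a top and a bottom, and no two arcs cross. Every arc with bottom in a hull has its top in that hull.*

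**PROOF.** The first assertions are the no-crossing rule, whose short proof we include. Adding the two arc equations and using the constraints for $(i,j')$ and $(i',j)$ gives (8.1). If $j=i'$, this contradicts the strict subadditivity of $d\mapsto d^\alpha$. For crossing arcs with successive gaps $d_1,d_2,d_3>0$, the left side of (8.1) is $(d_1+d_2)^\alpha+(d_2+d_3)^\alpha$. The right side is either $d_1^\alpha+d_3^\alpha$ or $(d_1+d_2+d_3)^\alpha+d_2^\alpha$. Both are strictly smaller, the second by strict concavity.

Let $S$ be the hull of $S_0$, and suppose that an arc has bottom $j\in S$ and top outside $S$. Then $j\notin S_0$; say $j$ lies to its right. The index $k=\max S$ is the top of an arc with bottom $j'\in S_0$. As $k$ is not a bottom, $j'<j<k$. The two arcs then cross, which is impossible. □

In the next lemma $T$ may be any closed interval, including $\mathbb R$, and the $l_i$ are concave differentiable functions on $T$. Let $\hat\theta$ maximize $\sum_il_i(\theta_i)$ over the vectors in $T^n$ that satisfy the constraints. Put $r_i=l_i'(\hat\theta_i)$ and $e_i=\hat\theta_i-\theta_0(x_i)$.

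**LEMMA 2.** *Let $J(\theta_0)<\rho$, $0<h\le1$ and $K>0$, and let $\theta_0\pm Kh^\alpha$ take values in $T$. Suppose that every interval $H\subset[0,1]$ of length at least $h$ satisfies*
$$
\sum_{x_i\in H}l_i'(\theta_0(x_i)+Kh^\alpha)<0<\sum_{x_i\in H}l_i'(\theta_0(x_i)-Kh^\alpha). \tag{8.2}
$$
*Then every arc of $\hat\theta$ has length at most $C_1h$, and $\max_i|e_i|\le C_1h^\alpha$. The constant $C_1$ depends only on $\alpha$, $K$ and upper bounds for $\rho$ and $1/\{\rho-J(\theta_0)\}$. If all $\hat\theta_i$ are interior to $T$, then $\sum_ir_i=0$ and*
$$
\max_k\Big|\sum_{i\le k}r_i\Big|\le\max_{H:\,|H|\le C_1h}\Big|\sum_{x_i\in H}r_i\Big|. \tag{8.3}
$$

**PROOF.** Let $S$ be a hull on which $\hat\theta_i>\inf T$. By Lemma 1, subtracting a small constant from $\hat\theta$ on $S$ preserves the constraints. Hence
$$
\sum_{i\in S}r_i\ge0. \tag{8.4}
$$
Let $H_0\subset[0,1]$ be a closed interval of length $h$. It contains a design point, by (8.2). The hull $S$ of $\{i:x_i\in H_0\}$ indexes the design points of some interval containing $H_0$. If $e_i\ge Kh^\alpha$ throughout $S$, then concavity and (8.2) contradict (8.4). Thus
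$$
\min_{i\in S}e_i<Kh^\alpha. \tag{8.5}
$$

Now take an arc $(i,j)$ of length $d>h$. Then $e_i-e_j\ge\{\rho-J(\theta_0)\}d^\alpha$. The hypotheses are symmetric under $t\mapsto-t$ and under $x\mapsto1-x$. We may therefore assume that $e_i\ge\{\rho-J(\theta_0)\}d^\alpha/2$ and $i<j$.

Let $H_0=[x_i,x_i+h]$, and let $(i',j')$ be an arc with $x_{j'}\in H_0$. Lemma 1 gives $i<j'<j$ and $i\le i'<j$. Hence $d_{i'j}\le d_{ij}$, and (8.1) yields $d_{i'j'}\le d_{ij'}\le h$. The hull therefore lies within $2h$ of $x_i$. Since $e$ has Hölder constant at most $2\rho$, (8.5) gives $e_i\le Kh^\alpha+2\rho(2h)^\alpha$. This proves $d\le Ch$.

For an arbitrary $i$, choose $H_0$ containing $x_i$. Its hull now lies within $(C+1)h$ of $x_i$, so (8.5) gives $e_i\le C_1h^\alpha$. The lower bound follows by symmetry.

If $\hat\theta$ is interior to $T^n$, it can be shifted by a constant of either sign, so $\sum_ir_i=0$. The hull of $\{1,\ldots,k\}$ is $\{1,\ldots,k'\}$ with $d_{kk'}\le C_1h$. By (8.4), $\sum_{i\le k}r_i\ge-\sum_{k<i\le k'}r_i$. Together with symmetry, this gives (8.3). □

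When $\hat\theta$ is interior to $T^n$, the Kuhn–Tucker conditions provide multipliers $\pi_{ij}\ge0$, vanishing off the arcs, such that
$$
\sum_ir_iz_i=\sum_{i,j}\pi_{ij}(z_i-z_j)\qquad\text{for all }z\in\mathbb R^n. \tag{8.6}
$$
By Lemma 1, $\sum_j\pi_{ij}=r_i$ for every top $i$.

**PROOF OF THEOREM 1.** Note that $nh_n\delta_n^2=\log n$. For fixed $K$ and large $n$, Condition A gives $E\dot l(\theta_0(x_i)+K\delta_n,Y_i)\le-cK\delta_n$. By Bernstein's inequality, a sum of at least $nh_n/2$ consecutive such terms is nonnegative with probability at most $n^{-cK^2}$. The other sign is similar, and there are at most $n^2$ such sums. For large $K$, (8.2) therefore holds with $h=h_n$ outside an event of probability $n^{-6}$.

Outside another event of that probability, the same inequality gives $\max_iB_i\le C\log n$ and, for all intervals $H$ of length at most $C_1h_n$,
$$
\sum_{x_i\in H}B_i\le Cnh_n,\qquad\Big|\sum_{x_i\in H}s_i\Big|\le C(nh_n\log n)^{1/2}=Cnh_n\delta_n.
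$$
Let $\mathcal E_n$ be the event on which all these bounds and (8.2) hold. On $\mathcal E_n$, Lemma 2 bounds $\max|e_i|$ and the arc lengths, and $\hat\theta_n$ is interior to $T^n$ for large $n$. Since $|r_i-s_i|\le B_i|e_i|$, (8.3) completes the proof of (4.1).

For (4.2), approximate $u$ by a step function $\bar u$ on $\lceil1/h_n\rceil$ equal cells, with error at most $Ch_n^\gamma$ and total variation at most $Ch_n^{\gamma-1}$. Summation by parts and (4.1) bound $|\sum\bar u_ir_i|$ by $Cnh_n^{\alpha+\gamma}$. The same bound holds on $\mathcal E_n$ for $|\sum(u_i-\bar u_i)(r_i-s_i)|$. Finally, $\sum(u_i-\bar u_i)s_i=O_p(n^{1/2}h_n^\gamma)$, which is smaller. □

**8.2. Noncrossing partitions.** A partition of $\{1,\ldots,N\}$ is *noncrossing* if there are no $i<i'<j<j'$ with $i,j$ in one class and $i',j'$ in another. The number of such partitions is a Catalan number, hence at most $4^N$ [Kreweras (1972)]. A graph on $\{1,\ldots,N\}$ without crossing edges is outerplanar. It has at most $2N$ edges, and its components form a noncrossing partition.

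**LEMMA 3.** *(i) A noncrossing partition with $k$ classes separates at most $2k$ of the pairs $(i,i+1)$.*

*(ii) Let $\xi_1,\ldots,\xi_N$ be independent with a common atomless law. For every $\omega>0$ there is $\nu>0$ such that, with probability tending to one, every noncrossing partition whose classes $S$ satisfy $\sum_S|\sum_{i\in S}\xi_i|\le5\nu N$ has at most $\omega N$ classes.*

**PROOF.** If $i$ and $i+1$ are separated, then $i$ is last in its class or $i+1$ is first in its class, for otherwise the two classes cross. This proves (i).

A partition violating (ii) has at least $\omega N/2$ classes with $|\sum_S\xi_i|\le10\nu/\omega$. For fixed disjoint classes these events are independent. Each has probability at most $q=\sup_zP(|\xi_1-z|\le10\nu/\omega)$, and $q\to0$ as $\nu\to0$. A union bound over partitions and subfamilies of classes gives $8^Nq^{\omega N/2}$, which tends to zero for small $\nu$. □

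We write $V(g)=\sum_i|g_{i+1}-g_i|$.

**8.3. The transport norm.** The dyadic and subadditive arguments for Proposition 4(i) are of a kind that is standard in random matching [Ajtai, Komlós and Tusnády (1984), Barthe and Bordenave (2013)].

**LEMMA 4.** *If the $\xi_i$ are independent and centered, with variances at most $\sigma^2$, then $\|F_N(\xi)\|_2\le C\sigma Nb_N$.*

**PROOF.** Let $\mathcal P_j$ be the partition into consecutive cells of size $2^j$, the last possibly shorter. Let $g^{(j)}$ be obtained by averaging an admissible $g$ over these cells. Then $g^{(j)}-g^{(j+1)}$ is constant on the cells of $\mathcal P_j$ and bounded by $2^{(j+1)\alpha}$. Telescoping gives
$$
F_N(\xi)\le\sum_{j:\,2^j<N}2^{(j+1)\alpha}\sum_{Q\in\mathcal P_j}\Big|\sum_{i\in Q}\xi_i\Big|.
$$
The $j$th term has $L_2$ norm at most $C\sigma N2^{j(\alpha-1/2)}$. □

**PROOF OF PROPOSITION 4.** (i) Let $K\le N$ be powers of 2, and divide the indices into cells $Q$ of size $K$. Let $\bar\xi\in\mathbb R^N$ be obtained by averaging over cells. Let $\xi^{(K)}\in\mathbb R^{N/K}$ consist of the cell sums divided by $K^{1/2}$. The averages of an admissible $g$ over two cells $k$ places apart differ by at most $(Kk)^\alpha$. Therefore
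$$
F_N(\xi-\bar\xi)\le\sum_QF_Q(\xi),\qquad F_N(\bar\xi)\le K^{1/2+\alpha}F_{N/K}(\xi^{(K)}). \tag{8.7}
$$

Put $m_N=EF_N(\xi)/N$. If $\alpha<1/2$, then (8.7) and Lemma 4 give $m_N\le m_K+C\|\xi\|_2K^{\alpha-1/2}$. Hence $\limsup m_N\le\liminf m_K$, and the limit exists. The choice $g_i=\operatorname{sgn}(\xi_i)/2$ gives the lower bound.

Let $\alpha=1/2$. For a standard normal $\zeta$, (8.7) gives $m_N\le m_K+m_{N/K}$. By subadditivity, $m_N/\log N$ has a finite limit $c_*$ along powers of 2. If $\xi$ has variance 1, the central limit theorem allows us to couple the coordinates of $\xi^{(K)}$ and $\zeta^{(K)}$, independently over cells, within $L_2$ distance $\omega_K\to0$. By (8.7) and Lemma 4,
$$
|EF_N(\xi)-EF_N(\zeta)|\le CN(\log K+\omega_K\log N).
$$
Letting $N$ and then $K$ tend to infinity shows that $\kappa(\xi)=c_*$.

To see that $c_*>0$, let $t_Q(i)=2^{-j/2}\operatorname{dist}(i,\mathbb Z\setminus Q)$ for $Q\in\mathcal P_j$, and put
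$$
g=\sum_{j=1}^{\log_2N}\sum_{Q\in\mathcal P_j}\operatorname{sgn}\Big(\sum_i\zeta_it_Q(i)\Big)t_Q.
$$
Level $j$ contributes at most $2\min(2^{-j/2}d,2^{j/2})$ to an increment at lag $d$. Hence $g/C$ is admissible, and $\max|g_i|\le CN^{1/2}$. The Euclidean norm of $t_Q$ is at least $c2^j$, so each level contributes at least $cN$ to $E\sum\zeta_ig_i$. Centering $g$ costs at most $CN$ in expectation. Thus $m_N\ge c\log N-C$.

The norm properties now follow from those of the seminorms $F_N$ and the lower bounds. Lemma 4 gives the upper bound.

(ii) The first two cases follow from (i). Let $\alpha<1/2$ and let $s$ be atomless. By convexity it suffices to show that
$$
\kappa(s+\tau w)+\kappa(s-\tau w)-2\kappa(s)=o(\tau)\qquad\text{as }\tau\downarrow0. \tag{8.8}
$$
Take $N$ independent copies of $(s,w)$, and drop the subscripts from $F$ and the brackets. Let $g^0$ and $g^\pm$ attain $F(s)$ and $F(s\pm\tau w)$. Put $u=g^+-g^-$ and $d^\pm=F(s)-\langle s,g^\pm\rangle\ge0$. Then
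$$
0\le F(s+\tau w)+F(s-\tau w)-2F(s)=\tau\langle w,u\rangle-d^+-d^-. \tag{8.9}
$$
In particular, $d^++d^-\le2\tau F(w)$.

By linear programming duality, $\langle s,z\rangle=\sum\pi_{ij}(z_i-z_j)$ for all $z$, with $\pi\ge0$ supported on the arcs of $g^0$. Thus $d^\pm=\sum\pi_{ij}(|i-j|^\alpha-g_i^\pm+g_j^\pm)$ is a sum of nonnegative terms, and
$$
\sum\pi_{ij}|u_i-u_j|\le2\tau F(w). \tag{8.10}
$$

Fix $\omega>0$, take $\nu$ from Lemma 3 and call an arc *heavy* if $\pi_{ij}\ge\nu$. By Lemma 1 the arcs do not cross, so there are at most $2N$ of them. The components $S$ of the graph of heavy arcs therefore satisfy
$$
\sum_S\Big|\sum_{i\in S}s_i\Big|\le4\nu N+\Big|\sum_is_i\Big|.
$$
With probability tending to one there are at most $\omega N$ such components.

On this event, give index $i$ the label $\lfloor u_i/2+t\rfloor$, with $t$ uniform on $[0,1]$. Indices $i$ and $j$ receive different labels with probability $\min(1,|u_i-u_j|/2)$. Delete the heavy arcs that join different labels. Each deletion adds at most one component, and the label is constant on each resulting component. Apply Lemma 3(i) and average over $t$. Since $|u_{i+1}-u_i|\le2$, we obtain
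$$
V(u)\le4\omega N+2\sum_{\text{heavy}}|u_i-u_j|\le4\omega N+4\tau F(w)/\nu,
$$
by (8.10). Always $V(u)\le2N$, so $\limsup_NEV(u)/N\le4\omega+C\tau/\nu$.

Now average over cells of size $K$ as in (8.7). Each $|u_i-\bar u_i|$ is at most the variation of $u$ in its cell, which is at most $2K$. Hence $\sum(u_i-\bar u_i)^2\le2K^2V(u)$. The Cauchy–Schwarz inequality, (8.7) and Lemma 4 give
$$
E\langle w,u\rangle\le E\sum_iw_i(u_i-\bar u_i)+2EF(\bar w)\le CK\{N\,EV(u)\}^{1/2}+CNK^{\alpha-1/2}.
$$
By (8.9), the left side of (8.8) is at most $C\tau\{K(\omega+\tau/\nu)^{1/2}+K^{\alpha-1/2}\}$. Divide by $\tau$, and let $\tau\to0$, then $\omega\to0$, then $K\to\infty$. □

**8.4. Proofs of the main results.**

**PROOF OF THEOREM 2.** We work on $\mathcal E_n$ and use throughout that
$$
n^{-1/2}+\delta_n^2\log\log n=o(a_n).
$$
Taylor's formula gives $r_i=s_i+(w_i-I_i)e_i+O(B_ie_i^2)$ and
$$
f(\hat\theta_n)-f(\theta_0)=n^{-1}\sum_iv_iI_ie_i+O(\delta_n^2).
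$$
Since $v$ is Hölder of order $\alpha$, (4.2) gives $n^{-1}\sum v_ir_i=O_p(\delta_n^2)$. This proves (6.1). Also,
$$
L_n(\hat\theta_n)-L_n(\theta_0)=n^{-1}\sum_is_ie_i+O_p(\delta_n^2). \tag{8.11}
$$

Let $M=\lceil C_1nh_n\rceil$, so that $|i-j|\le M$ on every arc; we may take $C_1\ge1$. Let $N$ be the power of 2 in $[M\log\log n,2M\log\log n)$. Divide the indices into consecutive blocks, alternately *long* with $N$ points and *short* with $M$ points. A final remainder of fewer than $N+M$ points also counts as a short block. The short blocks contain $o(n)$ points in all, and $n^{-\alpha}b_N\sim a_n$. Write $\sum'$ for a sum over long blocks. The vector $G_i=n^\alpha\hat\theta_n(x_i)/\rho$ satisfies $|G_i-G_j|\le|i-j|^\alpha$.

*Step 1: reduction to blocks.* For independent centered $\xi_i$ with bounded variances,
$$
n^{-1}\sum_i\xi_ie_i=\rho n^{-1-\alpha}{\sum}'\langle\xi,G\rangle_Q+o_p(a_n). \tag{8.12}
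$$
Indeed,
$$
\sum_i\xi_ie_i=\rho n^{-\alpha}\sum_Q\langle\xi,G\rangle_Q-\sum_Q\langle\xi,\theta_0\rangle_Q+\sum_Q\bar e_Q\sum_{i\in Q}\xi_i.
$$
The middle sum has variance $O(n)$. The last is bounded by $C\delta_n\sum_Q|\sum_{i\in Q}\xi_i|$, which is $O_p(n\delta_nN^{-1/2})=O_p(n\delta_n^2)$. On short blocks $|\langle\xi,G\rangle_Q|\le F_Q(\xi)$, and these bounds add up to $o_p(nb_N)$ by Lemma 4.

*Step 2: the MLE nearly solves the transport problems.* We claim that
$$
{\sum}'\langle s,G\rangle_Q={\sum}'F_Q(s)+o_p(nb_N). \tag{8.13}
$$
Only the lower bound needs proof. Construct $g$ to attain $F_Q(s)$ on each long block and to be constant on each short block. Choose the additive constants so that $g$ has no jump between adjacent blocks. An interval $[i,j]$ with $j-i\le M$ meets at most one long block. Hence $|g_i-g_j|\le|i-j|^\alpha$ on every arc of $\hat\theta_n$, and (8.6) gives
$$
\sum_ir_iG_i\ge\sum_ir_ig_i. \tag{8.14}
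$$
For $z=G$ or $z=g$, write
$$
\sum_ir_iz_i=\sum_Q\langle s,z\rangle_Q+\sum_Q\langle r-s,z\rangle_Q+\sum_Q\bar z_Q\sum_{i\in Q}r_i.
$$
The second sum is bounded by $CN^\alpha\delta_n\sum B_i$. There are $O(n/N)$ blocks, and adjacent averages $\bar z_Q$ differ by at most $CN^\alpha$. Summation by parts and (4.1) therefore bound the third sum by $C(n/N)N^\alpha nh_n\delta_n$. Both bounds are $O(nN^\alpha\delta_n)$, and
$$
nN^\alpha\delta_n\le Cn^{1+\alpha}\delta_n^2\log\log n=o(nb_N).
$$
The short blocks are negligible as in Step 1. Thus (8.14) implies (8.13).

*Step 3: a law of large numbers.* For each fixed $\tau$,
$$
(nb_N)^{-1}{\sum}'F_Q(s+\tau vw)\to_p\Lambda(\tau):=\int_0^1\kappa(s_x+\tau v(x)w_x)\,dx. \tag{8.15}
$$
The left side has variance $O(N/n)$, by Lemma 4 and independence of the blocks. By Condition A, the law of $\xi_x=s_x+\tau v(x)w_x$ is uniformly continuous in $x$ for the quadratic Wasserstein distance. Coupling and Lemma 4 then allow us to replace the variables in a block by independent copies of a single $\xi_x$, with $x$ a design point of the block. This changes $EF_Q$ by $o(Nb_N)$, uniformly in $Q$. For the same reason the functions $x\mapsto EF_N(\xi_x)/(Nb_N)$ are equicontinuous, so they converge uniformly to $\kappa(\xi_x)$. The mean of the left side of (8.15) is thus a Riemann sum for $\Lambda(\tau)$, up to $o(1)$.

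*Step 4: differentiation.* Equations (8.11)–(8.13) and (8.15) at $\tau=0$ prove (4.3). For any $\tau$, (8.13) and the inequality $\langle s+\tau vw,G\rangle_Q\le F_Q(s+\tau vw)$ give
$$
\tau\,(nb_N)^{-1}{\sum}'\langle vw,G\rangle_Q\le\Lambda(\tau)-\Lambda(0)+o_p(1).
$$
Use this with both signs of $\tau$. By (6.1) and (8.12), for every $\tau>0$,
$$
\frac{\Lambda(0)-\Lambda(-\tau)}\tau-o_p(1)\le\frac{f(\hat\theta_n)-f(\theta_0)}{\rho a_n}\le\frac{\Lambda(\tau)-\Lambda(0)}\tau+o_p(1).
$$
This proves the $O_p(a_n)$ bound. The difference quotients of the integrand in (8.15) are bounded by $C|v(x)|\,\|w_x\|_2$. If $D$ exists almost everywhere, dominated convergence gives $\Lambda'(0)=\int vD$, and (4.4) follows. □

**PROOF OF THEOREM 3.** We use the Efron–Stein inequality [Steele (1986)]. If $W$ is a square integrable function of independent variables, and $W^{(k)}$ is obtained by resampling the $k$th variable, then $\operatorname{Var}W\le\frac12\sum_kE(W^{(k)}-W)^2$.

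Replace $Y_k$ by an independent copy $Y_k'$, and mark the new quantities by primes. Suppose that $\mathcal E_n$ holds for both samples. Put
$$
\Delta_i=\hat\theta_i'-\hat\theta_i,\qquad q=\dot l(\hat\theta_k',Y_k')-\dot l(\hat\theta_k',Y_k).
$$
Then $\max|\Delta_i|\le C\delta_n$ and
$$
r_i'-r_i=q1_{\{i=k\}}+\dot l(\hat\theta_i',Y_i)-\dot l(\hat\theta_i,Y_i). \tag{8.16}
$$

We first show that $\Delta$ has one sign. Suppose that $q\ge0$ and that $S=\{i:\Delta_i<0\}$ is nonempty. Feasibility of $\hat\theta'$ gives $\Delta_i\le\Delta_j$ on every arc $(i,j)$ of $\hat\theta$, so $\hat\theta$ may be lowered slightly on $S$. Likewise $\hat\theta'$ may be raised slightly on $S$. Hence $\sum_Sr_i\ge0\ge\sum_Sr_i'$. But (8.16) and strict concavity give $r_i'>r_i$ on $S$, a contradiction. The case $q\le0$ is symmetric. Since $\sum(r_i'-r_i)=0$, it now follows from (8.16) that
$$
\sum_i|r_i'-r_i|\le2|q|. \tag{8.17}
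$$

Optimality gives $\sum r_i\Delta_i\le0\le\sum r_i'\Delta_i$. By (8.16) and concavity,
$$
\Big|\sum_ir_i\Delta_i\Big|\le\sum_i(r_i'-r_i)\Delta_i\le q\Delta_k\le C\delta_n|q|.
$$
Let $z$ be a fixed Hölder function of order $\alpha$. By (8.6),
$$
\sum_ir_iz_i\Delta_i=\sum\pi_{ij}z_j(\Delta_i-\Delta_j)+\sum\pi_{ij}(z_i-z_j)\Delta_i.
$$
On arcs the differences $\Delta_i-\Delta_j$ have one sign, so the first sum is at most $\max|z|\,|\sum r_i\Delta_i|$ in absolute value. In the second, $|z_i-z_j|\le C\delta_n$ and $\sum_j\pi_{ij}\le|r_i|\le C\log n$. Thus
$$
\Big|\sum_ir_iz_i\Delta_i\Big|\le C\delta_n(\log n)(|q|+\|\Delta\|_1). \tag{8.18}
$$

By (4.5), for $t$ between $\hat\theta_i$ and $\hat\theta_i'$,
$$
\ddot l(t,Y_i)=-I_i+\chi(\theta_0(x_i))r_i+O(\delta_n\log n).
$$
Insert this in (8.16), and apply (8.18) to $z\chi(\theta_0)$. We obtain
$$
\sum_iz_i(r_i'-r_i)=z_kq-\sum_iz_iI_i\Delta_i+O\{\delta_n(\log n)(|q|+\|\Delta\|_1)\}. \tag{8.19}
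$$
For $z=1$ the left side vanishes. Since $\Delta$ has one sign and $\min I>0$, this gives $\|\Delta\|_1\le C|q|$.

Fix $\omega\in(0,1)$ and a Lipschitz function $u$ with $\sup|u-v|\le\omega$. Let
$$
W=n\{f(\hat\theta_n)-f(\theta_0)\}-\sum_iv_is_i+\sum_iu_ir_i.
$$
Resampling changes the first term by $\sum v_iI_i\Delta_i+O(\delta_n|q|)$. Moreover, $|q|\le B_k+B_k'$ and $|q-(s_k'-s_k)|\le C\delta_n(B_k+B_k')$. Apply (8.19) with $z=v$, and use (8.17) for $u-v$. This gives
$$
|W^{(k)}-W|\le(2\omega+C\delta_n\log n)(B_k+B_k').
$$
The event that $\mathcal E_n$ fails for one of the samples has probability at most $2n^{-5}$. As $EW^4\le Cn^4$, it contributes $O(n^{-1/2})$ to $E(W^{(k)}-W)^2$. Therefore $\limsup n^{-1}\operatorname{Var}W\le C\omega^2$.

On $\mathcal E_n$, summation by parts gives $|\sum u_ir_i|=O(nh_n\delta_n)=o(n^{1/2})$. Treating the complement as above, we get $E(\sum u_ir_i)^2=o(n)$. Since $\omega$ is arbitrary,
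$$
\operatorname{Var}\Big\{nf(\hat\theta_n)-\sum_iv_is_i\Big\}=o(n).
$$
Lyapunov's theorem now gives the first assertion. In particular $f(\hat\theta_n)-Ef(\hat\theta_n)=o_p(a_n)$, so the second follows from (4.4). □

**PROOF OF THEOREM 4.** Here $v=u/\psi'(\theta_0)$, so $v_is_i=u_i\{Y_i-\mu(\theta_0(x_i))\}$. If $\psi'$ is constant, then (4.5) gives the exact identity
$$
f(\hat\theta_n)-f(\theta_0)=n^{-1}\sum_iv_is_i-(n\psi')^{-1}\sum_iu_ir_i.
$$
Part (i) follows from (4.2). In (ii), the integrand $v\chi(\theta_0)\kappa(s_x)$ in (4.4) is everywhere nonzero and has the sign of $\psi''$. □

**PROOF OF COROLLARY 1.** The radius $J(\tilde\theta_n)$ maximizes the concave function
$$
\rho'\mapsto a_n^{-1}\Big\{\max_{\Theta(\rho')}L_n-L_n(\theta_0)\Big\}-\lambda\rho'^2.
$$
By (4.3), this converges in probability to $\Lambda\rho'-\lambda\rho'^2$ at each $\rho'>J(\theta_0)$. The limit has its unique maximum at $\rho>J(\theta_0)$, so concavity gives $J(\tilde\theta_n)\to_p\rho$.

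The constant in Lemma 2 is uniform over radii near $\rho$, and (8.2) does not involve the radius. The proofs of Theorems 1, 2 and 4 use the estimate only through pathwise relations on $\mathcal E_n$. They therefore apply with the radius $J(\tilde\theta_n)$. □

**PROOF OF THEOREM 5.** Order the observations by $X_i$. With probability tending to one, every interval $H\subset[0,1]$ of length at least $h_n$ contains between $cn|H|$ and $Cn|H|$ design points. For $\beta=\beta_0+tn^{-1/2}$, put
$$
y_i(t)=\eta_0(X_i)+\varepsilon_i-tn^{-1/2}Z_i.
$$
Let $\hat\eta(t)$ be the projection of $y(t)$ onto the constraint polyhedron, and put $r(t)=y(t)-\hat\eta(t)$ and $e(t)=\hat\eta(t)-\eta_0$. The profile sum of squares is convex in $t$. Its derivative is $-2\Psi_n(t)$, where $\Psi_n(t)=n^{-1/2}\sum Z_ir_i(t)$.

Since $n^{-1/2}=o(\delta_n)$, the proof of Theorem 1 applies, with $T=\mathbb R$ and $s_i=\varepsilon_i$, simultaneously for all $t$ in a bounded interval. With probability tending to one, both $\max|e_i(t)|$ and $\max|r_i(t)-\varepsilon_i|$ are at most $C\delta_n$ on that interval. Also, $\sum m(X_i)r_i(t)=o_p(n^{1/2})$. Hence, for fixed $t$,
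$$
\Psi_n(t)=n^{-1/2}\sum_iU_i\varepsilon_i-t\,EU^2-n^{-1/2}\sum_iU_ie_i(t)+o_p(1). \tag{8.20}
$$
The vector $e(0)$ is a function of the $X_i$ and $\varepsilon_i$. Given these, the $U_i$ are independent, centered and bounded. Thus $n^{-1/2}\sum U_ie_i(0)=o_p(1)$. It remains to show that $n^{-1}\sum U_ig_i=o_p(1)$ for $g=n^{1/2}\{e(t)-e(0)\}$.

Projection onto a polyhedron is continuous and piecewise affine. The segment from $0$ to $t$ therefore splits into finitely many intervals, inside each of which $\hat\eta$ is affine and its arcs do not change. On each component $S$ of the graph of arcs, $\hat\eta$ may be shifted slightly in either direction, so $\sum_Sr_i=0$.

This has two consequences. First, $\sum_S|\sum_{i\in S}\varepsilon_i|\le Cn\delta_n$. For any $\omega>0$, Lemma 3(ii) shows that, with probability tending to one, there are at most $\omega n$ components all along the segment. Second, the derivative of $n^{1/2}\hat\eta$ is constant on $S$, because the arcs persist, and so equals minus the average of $Z$ over $S$. Integrating this derivative and using Lemma 3(i), we get
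$$
\max_i|g_i|\le C,\qquad V(g)\le C\omega n.
$$
Divide the indices into cells $Q$ of size $K$. Then
$$
\Big|n^{-1}\sum_iU_ig_i\Big|\le Cn^{-1}\sum_Q\Big|\sum_{i\in Q}U_i\Big|+CK\omega.
$$
The first term on the right has mean $O(K^{-1/2})$. Taking $K$ large and then $\omega$ small proves the claim.

The third term of (8.20) is therefore $o_p(1)$. Since $\Psi_n$ is monotone, the resulting linear expansion holds uniformly on bounded intervals. With probability tending to one $\Psi_n$ has a zero, and every zero equals $n^{-1/2}\sum U_i\varepsilon_i/EU^2+o_p(1)$. For normal errors, $U\varepsilon/EU^2$ is the efficient influence function; see Example 2 of Shen (1997). □
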